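\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\Opt}{\textnormal{\textsc{Opt}}}
\newcommand{\Alg}{\textnormal{\textsc{Alg}}}
\newcommand{\cost}{\operatorname{cost}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Analysis of Adaptive Online Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{\textit{Keywords ---}} competitive analysis, switching costs, untrusted predictions

\begin{abstract}
We revisit smoothed online optimization with non-convex, $\alpha$-polyhedral hitting costs and untrusted predictions. Rutten, Christianson, Mukherjee and Wierman showed that their algorithm, Adaptive Online Switching (AOS), is $(1+\delta+\gamma)$-consistent, and that it is robust when $(\alpha,\delta)$ is feasible. We give a short proof of this theorem for the same algorithm under the same hypotheses, approximate solvers included. The proof tracks the distance between the two trajectories that AOS combines, and looks at the rounds in which this distance sets a record. It recovers the original non-asymptotic constant and also gives a bound that does not depend on $\gamma$. Separately, we show that feasibility is equivalent to $\alpha+\delta+\sqrt{8\alpha\delta}>2$, and we correct a closed-form estimate in the original analysis that fails near this threshold.
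\end{abstract}

\section{Introduction}

We study a player who moves through a normed space and, in round $t$, pays a hitting cost $f_t(x_t)$ and a switching cost $\|x_t-x_{t-1}\|$. The functions $f_t$ need not be convex, but each grows at rate at least $\alpha$ away from its minimizer. Before moving, the player sees $f_t$ and a prediction of the best decision. The player wants to be \emph{consistent} (nearly optimal when the predictions are right) and \emph{robust} (competitive whatever they are).

Rutten, Christianson, Mukherjee and Wierman \cite{RCMW} designed Adaptive Online Switching (AOS) for this task. It alternates between following the predictions and following the minimizers, and has parameters $\delta,\gamma>0$. With exact solvers, their main theorem says that AOS is $(1+\delta+\gamma)$-consistent and that, for \emph{feasible} $(\alpha,\delta)$, its competitive ratio never exceeds
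\begin{equation}\label{eq:intro}
\frac{12+o(1)}{\gamma}\left(\frac{2}{\alpha+\delta(1+\alpha)}\right)^{2/(\alpha\delta)}.
\end{equation}
Feasibility means that the values of certain linear programs have a finite supremum $U$.

The hard part is to bound the cost of a run of rounds spent on the predictions. The proof in \cite{RCMW} describes such a run by four families of variables and maximizes over them in a non-convex program. It then linearizes that program by an inductive rearrangement of the variables and applies strong duality. We know of no other proof.

\medskip
\textbf{Main contributions.}
\emph{First,} we give a simpler proof of the theorem (Theorem \ref{thm:main}). All the geometry of the robustness argument is in one inequality for the distance $d_t$ between the two trajectories. At the rounds where $d_t$ sets a record we obtain a monotone sequence, to which the definition of feasibility applies directly. The change of variables, the non-convex program, the rearrangement and strong duality are not needed. Solver errors play no part in the analysis of the switching rule.

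\emph{Second,} the same argument shows that the robustness of AOS does not deteriorate as $\gamma\to0$. At every feasible pair, \eqref{eq:intro} therefore holds with no error term once $\gamma$ is small. A few more lines recover the exact constant, in terms of $U$ and $\gamma$, that underlies \eqref{eq:intro} in \cite{RCMW}.

\emph{Third,} we determine the feasible region, which was computed numerically in \cite{RCMW}, and we bound $U$ explicitly (Proposition \ref{prop:region}). This clarifies the $o(1)$ in \eqref{eq:intro}. No feasible pair is close to the origin, and the error term cannot be bounded uniformly over the feasible pairs. In particular, one auxiliary claim of \cite{RCMW}, the second half of its Proposition C.2, is false.\footnote{Statement numbers in \cite{RCMW} refer to its current arXiv version.}

\section{Model Description}

The model is that of \cite{RCMW}. An instance consists of a normed space $(X,\|\cdot\|)$, a starting point $x_0$, and functions $f_1,\dots,f_T:X\to[0,\infty]$ that are revealed one at a time. Every trajectory $\xi$ starts at $\xi_0=x_0$ and has
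\[
\cost(\xi):=\sum_{t=1}^T\big(f_t(\xi_t)+\|\xi_t-\xi_{t-1}\|\big).
\]
We fix an optimal trajectory $o$ and write $\Opt:=\cost(o)<\infty$. All hitting costs have the following property, for a fixed $\alpha>0$.

\begin{definition}\label{def:poly}
The function $f_t$ is \textbf{globally $\alpha$-polyhedral} if there is a point $v_t$ such that $f_t(x)\ge f_t(v_t)+\alpha\|x-v_t\|$ for every $x\in X$.
\end{definition}

\subsection{Predictions, Consistency and Robustness}

Together with $f_t$, the player receives an arbitrary point $\tilde x_t\in X$.

\begin{definition}
The predictions are \textbf{$\eta$-accurate} if $\sum_t\|o_t-\tilde x_t\|\le\eta\,\Opt$. The \textbf{competitive ratio} $\CR(\eta)$ of an algorithm is the least $c$ such that its trajectory $x$ has $\cost(x)\le c\,\Opt$ on all instances with $\eta$-accurate predictions. The algorithm is \textbf{$c$-consistent} if $\CR(0)\le c$, and \textbf{$c$-robust} if $\CR(\eta)\le c$ for all $\eta\in[0,\infty]$.
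\end{definition}

\subsection{Warmup: The Two Reference Trajectories}

AOS combines the filtered predictions $p_t$ with the approximate minimizers $r_t$. These come from solvers with accuracies $\varepsilon(p),\varepsilon(r)\ge0$, which the algorithm need not know:
\begin{align*}
f_t(p_t)+2\|p_t-\tilde x_t\|&\le(1+\varepsilon(p))\inf_{x\in X}\big(f_t(x)+2\|x-\tilde x_t\|\big),\\
f_t(r_t)&\le(1+\varepsilon(r))f_t(v_t).
\end{align*}
We abbreviate
\[
\kappa:=1+\varepsilon(r)+\frac{2\varepsilon(r)}{\alpha}.
\]
The next lemma is essentially known \cite{ACEPS,ZJLY,RCMW}. Appendix \ref{app:reference} gives the short proof.

\begin{lemma}\label{lem:reference}
If the predictions are $\eta$-accurate, then
\[
\cost(p)\le\big(1+\varepsilon(p)+(4+2\varepsilon(p))\eta\big)\Opt
\qquad\text{and}\qquad
\cost(r)\le\max\{\kappa,2/\alpha\}\,\Opt .
\]
\end{lemma}

\section{Main Results}

Write
\[
a_t:=f_t(p_t)+\|p_t-p_{t-1}\|,\qquad b_t:=f_t(r_t)+\|r_t-r_{t-1}\|,\qquad d_t:=\|p_t-r_t\|,
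\]
and let $A_t:=a_1+\dots+a_t$ and $B_t:=b_1+\dots+b_t$. Thus $A_0=B_0=d_0=0$. We treat all these numbers as finite.\footnote{This is automatic when both accuracies are finite. Otherwise, read differences such as $A_t-A_s$ as sums over rounds. The consistency bound has content only if all $a_t$ are finite, and then AOS plays $p_t$ whenever $b_t=\infty$. The robustness bound has content only if all $b_t$ are finite, and then AOS follows $r$ forever from the first round with $a_t=\infty$. In both cases the proof never involves an infinite term.}

AOS runs in stages. Stage $k$ follows $p$ from round $T_k$, and follows $r$ from round $M_k$ until the next stage begins. The tests for staying with $p$ and with $r$ in round $t$ are, respectively,
\begin{align}
a_t+\delta(A_t-A_{T_k-1})&\le b_t+d_{t-1}+d_t,\tag{P}\label{eq:P}\\
B_t-B_{M_k}+d_t-d_{M_k}&\le(1+\delta)(A_t-A_{M_k})+\gamma(A_t-A_{T_k-1}).\tag{R}\label{eq:R}
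\end{align}
These are the two loop conditions of \cite[Algorithm 2]{RCMW}, with a common sum cancelled from the first.

\begin{algorithm}[ht]
\caption{Adaptive Online Switching \cite{RCMW}}
\begin{algorithmic}[1]
\STATE $k\leftarrow1$, $T_1\leftarrow1$, and begin by following $p$
\FOR{$t=1,\dots,T$}
\IF{following $p$ and \eqref{eq:P} fails}
\STATE $M_k\leftarrow t$, and switch to following $r$
\ELSIF{following $r$ and \eqref{eq:R} fails}
\STATE $k\leftarrow k+1$, $T_k\leftarrow t$, and switch to following $p$
\ENDIF
\STATE $x_t\leftarrow p_t$ if following $p$, and $x_t\leftarrow r_t$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Bounding Consistency and Robustness}

\begin{definition}[{\cite[Definition 3.1]{RCMW}}]\label{def:feasible}
Let $U(n)$ be the least number for which there are $y_1,\dots,y_n\ge0$ satisfying, for $1\le s\le n$,
\begin{align}
1+\alpha(n-s+1)&\le\delta\sum_{i=s}^n\big(1+\alpha(i-s+1)\big)y_i+\alpha\sum_{i=s}^{n-1}y_i-2\sum_{i=s+1}^ny_i,\label{eq:lp1}\\
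2y_s+\delta\sum_{i=s}^ny_i&\le U(n)+1.\label{eq:lp2}
\end{align}
The pair $(\alpha,\delta)$ is \textbf{feasible} if $U:=\sup_{n\ge1}U(n)$ is finite.
\end{definition}

Note that $U\ge U(1)=2/\delta>0$. We use the two constants
\[
C_1:=\frac{4U+4}{\alpha}+2U+1,\qquad C_2:=\frac{4U+4+2\delta}{\gamma}+2U+3 .
\]

\begin{theorem}\label{thm:main}
For all $\alpha,\delta,\gamma>0$, the competitive ratio of AOS satisfies
\begin{equation}\label{eq:cons}
\CR(\eta)\le(1+\delta+\gamma)\big(1+\varepsilon(p)+(4+2\varepsilon(p))\eta\big).
\end{equation}
If $(\alpha,\delta)$ is feasible, then for every $\eta$,
\begin{equation}\label{eq:exact}
\CR(\eta)\le\min\{C_1,C_2\}\cdot\max\{\kappa,2/\alpha\},
\end{equation}
and in particular
\begin{equation}\label{eq:asym}
\CR(\eta)\le\frac{12+o(1)}{\gamma}\left(1+\varepsilon(r)+\frac{2\varepsilon(r)}{\alpha}\right)\left(\frac{2}{\alpha+\delta(1+\alpha)}\right)^{2/(\alpha\delta)}.
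\end{equation}
The $o(1)$ term depends only on $\alpha,\delta,\gamma$. It tends to zero as $\gamma\to0$ with $(\alpha,\delta)$ fixed, and also as $\alpha,\delta,\gamma\to0$ together.
\end{theorem}

Bounds \eqref{eq:cons} and \eqref{eq:asym}, with the joint limit, are \cite[Theorem 3.2]{RCMW}. We do not need the condition $2/(\alpha\delta)\in\N$ imposed there. The constant $C_2$ is the one in the first half of \cite[Proposition C.2]{RCMW}. The constant $C_1$ is new, and is smaller whenever $\gamma\le\alpha$.

The idea of the proof is as follows. Definition \ref{def:feasible} says that a \emph{nondecreasing} sequence which obeys a certain recursive inequality cannot grow large. While AOS follows $p$, the distances $d_t$ obey such an inequality, but they need not be monotone. So we delete every round before the last in which $d_t$ is below its running maximum. This can only lower the accumulated distance and raise the previous distance, and both changes preserve the inequality. It remains to control the distance at the start of each run, and this is easy because AOS returns to $p$ only in rounds with $\alpha d_t\le2b_t$. Appendix \ref{app:main} contains the full proof.

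\subsection{The Feasible Region}

The next result explains the asymptotic notation in \eqref{eq:asym} and makes \eqref{eq:exact} explicit. The proofs of \eqref{eq:cons} and \eqref{eq:exact} do not use it.

\begin{proposition}\label{prop:region}
Let $q:=\alpha+\delta(1+\alpha)$.
\begin{enumerate}
\item[(a)] If $\alpha+\delta+\sqrt{8\alpha\delta}\le2$, then $(\alpha,\delta)$ is not feasible. Moreover, for each $L<\infty$ there is a neighborhood of $(\alpha,\delta)$ in which AOS with exact solvers is not $L$-robust for any $\gamma$.
\item[(b)] If $\alpha+\delta+\sqrt{8\alpha\delta}>2$, then $(\alpha,\delta)$ is feasible, and
\[
U\le\begin{cases}
\dfrac{4}{\delta\varphi}\left(\dfrac2q\right)^{\pi/(2\varphi)}&\text{if }q\le2,\text{ where }\varphi:=\arccos\dfrac{2+\alpha+\delta}{\sqrt{8q}},\\[3mm]
\dfrac2\delta\max\left\{1,\dfrac{2+\delta}{q-2}\right\}&\text{if }q>2.
\end{cases}
\]
\end{enumerate}
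\end{proposition}

The proof is in Appendix \ref{app:region}. By (a), no pair with $\alpha,\delta\le2/5$ is feasible. The joint limit $\alpha,\delta,\gamma\to0$ used in \cite{RCMW} therefore places no constraint on the error term in \eqref{eq:asym}. This is why Theorem \ref{thm:main} also includes the exact bound \eqref{eq:exact} and the limit $\gamma\to0$, neither of which is vacuous.

One cannot go further and replace $12+o(1)$ by an absolute constant. Fix $\gamma$, and let $\alpha+\delta$ decrease to $1$ along the curve $\alpha\delta=1/8$, on which $2/(\alpha\delta)=16$. These pairs are feasible by (b), and their limit satisfies the hypothesis of (a). Hence the robustness of AOS tends to infinity, while $(2/q)^{16}$ tends to $(16/9)^{16}$.

The same example refutes the second half of \cite[Proposition C.2]{RCMW}. That statement replaces $U$, at feasible pairs with $2/(\alpha\delta)\in\N$, by an explicit expression $\tilde U$. The expression is continuous wherever $q\ne2$, so it stays bounded as $q\to9/8$. Part (b) is a valid substitute, with the same base $2/q$ and a different exponent.

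\section{Related Work}

\noindent\textbf{Polyhedral Costs without Predictions.}
Chen, Goel and Wierman \cite{CGW} obtained a dimension-free competitive ratio for convex polyhedral costs. Lin, Goel and Wierman \cite{LGW} showed that following the minimizers is competitive without convexity, and Zhang et al.\ \cite{ZJLY} sharpened its ratio to $\max\{1,2/\alpha\}$. Our bound on $\cost(r)$ is their computation with the solver error carried along.

\medskip
\noindent\textbf{Switching with Untrusted Predictions.}
The notions of consistency and robustness come from Lykouris and Vassilvitskii \cite{LV}, and the filter that defines $p_t$ from Antoniadis et al.\ \cite{ACEPS}. The closest work is \cite{RCMW}, to which the algorithm, the linear programs and the theorem are due. Our consistency proof and the charging of completed stages that gives $C_2$ are condensed from that paper. Lemma \ref{lem:run} plays the role of its Lemma C.4, inequality \eqref{eq:stay} has a counterpart there, and Lemma \ref{lem:monotone} is weak duality for its programs. The new steps are to measure distances to $r_t$ instead of $v_t$, to pass to record rounds, and to analyze a return to $p$ within a single round.

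Christianson, Handina and Wierman \cite{CHW} showed that $3$ is the consistency threshold for robust deterministic switching in general convex function chasing. This agrees with Proposition \ref{prop:region}, where the critical $\delta$ tends to $2$ as $\alpha\to0$. Randomization removes the threshold, as shown by Christianson, Shen and Wierman \cite{CSW}; see also Ali \cite{Ali}. These results concern other algorithms and do not imply Theorem \ref{thm:main}.

\medskip
\noindent\textbf{Linear Search and Online Bidding.}
Discarding steps that do not extend a running maximum is a familiar device in linear search and online bidding. So is locating a threshold through the characteristic roots of a second-order recurrence, which we do in Appendix \ref{app:region}. See Beck and Newman \cite{BN} for the classical search problem, and Angelopoulos et al.\ \cite{ADJKR} for such recurrences in the presence of untrusted advice.

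\section{Concluding Remarks}

The robustness of AOS relative to $r$ rests on the inequality $(1+\alpha)d_t\le d_{t-1}+a_t+b_t$, read along the records of $d_t$. Propositions \ref{prop:cons} and \ref{prop:rob} therefore hold in any metric space, for any two trajectories with $f_t(p_t)+f_t(r_t)\ge\alpha d_t$. We have not determined the exact worst-case ratio of AOS inside the feasible region.

\appendix

\section{Proof of Lemma \ref{lem:reference}}\label{app:reference}

By the triangle inequality, every trajectory $\xi$ satisfies
\[
\cost(\xi)\le\sum_{t=1}^T\big(f_t(\xi_t)+2\|\xi_t-o_t\|+\|o_t-o_{t-1}\|\big).
\]
For $\xi=p$, pass through $\tilde x_t$ and compare $p_t$ with the candidate $o_t$:
\[
f_t(p_t)+2\|p_t-o_t\|\le(1+\varepsilon(p))\big(f_t(o_t)+2\|o_t-\tilde x_t\|\big)+2\|o_t-\tilde x_t\|.
\]
For $\xi=r$, pass through $v_t$ and use Definition \ref{def:poly} twice:
\begin{align*}
f_t(r_t)+2\|r_t-o_t\|&\le f_t(r_t)+\tfrac2\alpha\big(f_t(r_t)-f_t(v_t)\big)+\tfrac2\alpha\big(f_t(o_t)-f_t(v_t)\big)\\
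&\le\kappa f_t(v_t)+\tfrac2\alpha\big(f_t(o_t)-f_t(v_t)\big)\le\max\{\kappa,2/\alpha\}f_t(o_t).
\end{align*}
Summing over $t$ gives both claims. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $x$ be the trajectory of AOS, and let $\Alg(t):=f_t(x_t)+\|x_t-x_{t-1}\|$. We compare $x$ with each reference trajectory in turn.

\begin{proposition}[Consistency]\label{prop:cons}
For every $t\le T$, we have $\sum_{i=1}^t\Alg(i)\le(1+\delta+\gamma)A_t$.
\end{proposition}

\begin{proposition}[Robustness]\label{prop:rob}
If $(\alpha,\delta)$ is feasible, then $\cost(x)\le\min\{C_1,C_2\}\,B_T$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $A_T=\cost(p)$ and $B_T=\cost(r)$, the two propositions and Lemma \ref{lem:reference} give \eqref{eq:cons} and \eqref{eq:exact}. For a feasible pair, set
\[
\gamma_0:=\frac{12}{C_1\max\{1,2/\alpha\}}\left(\frac{2}{\alpha+\delta(1+\alpha)}\right)^{2/(\alpha\delta)}>0,
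\]
which does not depend on $\gamma$. As $\max\{\kappa,2/\alpha\}\le\kappa\max\{1,2/\alpha\}$, bound \eqref{eq:exact} implies \eqref{eq:asym} with error term $12\max\{\gamma/\gamma_0-1,0\}$. This vanishes for $\gamma\le\gamma_0$. At pairs that are not feasible nothing is asserted, and we set the error term to zero. By Proposition \ref{prop:region}(a), which relies only on \eqref{eq:exact}, it then also vanishes whenever $\alpha,\delta\le2/5$.
\end{proof}

\subsection{Proof of Consistency Bound}

\begin{proof}[Proof of Proposition \ref{prop:cons}]
Define the amortized cost $c_i:=\Alg(i)+\|x_i-p_i\|-\|x_{i-1}-p_{i-1}\|$, so that $\sum_{i\le t}\Alg(i)\le\sum_{i\le t}c_i$. Consider stage $k$. While AOS follows $p$, the triangle inequality gives $c_i\le a_i$. In round $i=M_k$ the test \eqref{eq:P} fails, so
\[
c_i\le b_i+d_{i-1}+d_i\le a_i+\delta(A_i-A_{T_k-1}).
\]
In the later rounds of the stage, $c_i=b_i+d_i-d_{i-1}$. These terms sum to the left side of \eqref{eq:R}, and \eqref{eq:R} holds in those rounds. Hence, for every round $s$ of the stage,
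\[
\sum_{i=T_k}^sc_i\le(1+\delta+\gamma)(A_s-A_{T_k-1}).
\]
Now add over the stages up to round $t$.
\end{proof}

\subsection{Proof of Robustness Bound}

Assume that $(\alpha,\delta)$ is feasible. Definition \ref{def:poly} gives $\alpha d_t\le\alpha\|p_t-v_t\|+\alpha\|r_t-v_t\|\le f_t(p_t)+f_t(r_t)$. Also $d_t\le d_{t-1}+\|p_t-p_{t-1}\|+\|r_t-r_{t-1}\|$. Adding the two,
\begin{equation}\label{eq:key}
(1+\alpha)d_t\le d_{t-1}+a_t+b_t .
\end{equation}

The first lemma puts feasibility in the form we need. For a sequence $z$, write
\[
Z_j:=z_j+\alpha(z_1+\dots+z_j).
\]

\begin{lemma}\label{lem:monotone}
Let $n\ge1$, $0=z_0\le\dots\le z_n$ and $0=h_0\le\dots\le h_n$. If
\[
\delta Z_j+\alpha z_j\mathbf 1_{j<n}-2z_{j-1}\le2(h_j-h_{j-1})+\delta h_j\qquad\text{for }1\le j\le n,
\]
then $Z_n\le(U+1)h_n$.
\end{lemma}

\begin{proof}
Take $y$ as in Definition \ref{def:feasible}. Then
\[
Z_n\le\sum_{j=1}^ny_j\big(\delta Z_j+\alpha z_j\mathbf 1_{j<n}-2z_{j-1}\big)
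\le\sum_{j=1}^ny_j\big(2(h_j-h_{j-1})+\delta h_j\big)\le(U+1)h_n .
\]
The first inequality is the sum of \eqref{eq:lp1} with weights $z_s-z_{s-1}$, because $Z_j=\sum_{s=1}^j(1+\alpha(j-s+1))(z_s-z_{s-1})$. The last follows by summing \eqref{eq:lp2} with weights $h_s-h_{s-1}$.
\end{proof}

Let $\tau_1:=0$, and let $\tau_k:=T_k$ for $k\ge2$. Let $m_k:=M_k-1$, or $m_k:=T$ if stage $k$ never switches to $r$. The $k$-th \emph{run} is the possibly empty set of rounds $\tau_k<t\le m_k$. In these rounds \eqref{eq:P} holds and $\Alg(t)=a_t$.

\begin{lemma}\label{lem:run}
For $\tau=\tau_k$ and $m=m_k$,
\[
A_m-A_\tau+d_m\le(2U+1)(d_\tau+B_m-B_\tau).
\]
\end{lemma}

\begin{proof}
This is clear if $m=\tau$, so let $m>\tau$. For $\tau<t\le m$, adding \eqref{eq:key} to \eqref{eq:P} and using $A_{T_k-1}\le A_\tau$ gives
\begin{equation}\label{eq:stay}
\delta(A_t-A_\tau)+\alpha d_t\le2(d_{t-1}+b_t).
\end{equation}
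Summing \eqref{eq:key} over the rounds $\tau+1,\dots,t$ gives
\begin{equation}\label{eq:sum}
d_t+\alpha(d_{\tau+1}+\dots+d_t)\le(A_t-A_\tau)+(d_\tau+B_t-B_\tau).
\end{equation}

Call a round $t$ with $\tau<t<m$ a \emph{record} if $d_t=\max_{\tau<i\le t}d_i$. List the records, followed by $m$, as $\tau+1=t_1<\dots<t_\ell=m$. Put $z_0:=h_0:=0$ and
\[
z_j:=d_{t_j}\quad(1\le j<\ell),\qquad h_j:=d_\tau+B_{t_j}-B_\tau\quad(1\le j\le\ell),
\]
and choose $z_\ell$ so that $Z_\ell=A_m-A_\tau+h_\ell$. Dropping the terms of \eqref{eq:sum} that come from unlisted rounds shows that $z_\ell\ge d_m$, and that $Z_j-h_j\le A_{t_j}-A_\tau$ for $1\le j\le\ell$. Moreover,
\[
d_{t_j-1}+b_{t_j}\le z_{j-1}+h_j-h_{j-1}.
\]
This is an equality for $j=1$. For $j\ge2$ it holds because $z_{j-1}=\max_{\tau<i<t_j}d_i$ and $b_{t_j}\le h_j-h_{j-1}$. So \eqref{eq:stay} at $t=t_j$ yields
\[
\delta(Z_j-h_j)+\alpha d_{t_j}\le2(z_{j-1}+h_j-h_{j-1})\qquad\text{for }1\le j\le\ell .
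\]

Let $n:=\ell$ if $z_\ell\ge z_{\ell-1}$, which is always the case when $\ell=1$, and let $n:=\ell-1$ otherwise. Then $z_0,\dots,z_n$ is nondecreasing, so Lemma \ref{lem:monotone} applies and
\[
A_m-A_\tau+h_\ell+d_m\le Z_\ell+z_\ell\le2Z_n\le2(U+1)h_\ell .
\]
The middle step is immediate if $n=\ell$. Otherwise $z_\ell<z_n$, and so $Z_\ell+z_\ell=Z_n-z_n+(2+\alpha)z_\ell\le Z_n+(1+\alpha)z_n\le2Z_n$. Subtracting $h_\ell$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rob}]
\emph{The constant $C_1$.} Let $t=T_{k+1}$ be a round in which AOS returns to $p$. Inequality \eqref{eq:R} fails at $t$ and holds at $t-1$, trivially so if $t-1=M_k$. Subtracting the two gives $b_t+d_t-d_{t-1}>(1+\delta+\gamma)a_t\ge a_t$. Therefore
\[
\Alg(t)\le a_t+d_{t-1}\le b_t+d_t,\qquad\text{and by \eqref{eq:key},}\qquad\alpha d_t\le2b_t .
\]
In round $t=M_k$, AOS pays at most $b_t+d_{m_k}$. In every other round outside the runs it pays $b_t$. Adding the cost of the runs by Lemma \ref{lem:run}, and recalling that $d_{\tau_1}=0$,
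\[
\cost(x)\le(2U+1)B_T+(2U+2)\sum_kd_{\tau_k}\le\Big(2U+1+\frac{4U+4}{\alpha}\Big)B_T=C_1B_T .
\]

\emph{The constant $C_2$.} By \eqref{eq:key}, the increase of $d$ over any interval is at most the increase of $A+B$. The failure of \eqref{eq:R} at $T_{k+1}$ thus implies
\[
\gamma(A_{T_{k+1}}-A_{T_k-1})\le2(B_{T_{k+1}}-B_{M_k}).
\]
Let $K$ be the last stage and $\tau:=\tau_K$. Summing over $k<K$ gives $A_\tau\le2B_T/\gamma$, which is trivial if $K=1$. Bound the cost through round $\tau$ by Proposition \ref{prop:cons}, and the last run and switch by Lemma \ref{lem:run}. Since $d_\tau\le A_\tau+B_\tau$,
\begin{align*}
\cost(x)&\le(1+\delta+\gamma)A_\tau+(2U+1)(d_\tau+B_T-B_\tau)\\
&\le(2U+2+\delta+\gamma)A_\tau+(2U+1)B_T\le C_2B_T .\qedhere
\end{align*}
\end{proof}

\section{Proof of Proposition \ref{prop:region}}\label{app:region}

\begin{proof}[Proof of (a)]
Let $\lambda:=\sqrt{\alpha\delta/2}$. The hypothesis reads $\alpha+\delta+4\lambda\le2$, so $\alpha<2$ and $w:=1/(1-\lambda)>1$. Take $X=\R$, $x_0=1$, $f_t(x)=\alpha|x|$ and $\tilde x_t=w^t$. Exact solvers return $p_t=w^t$ and $r_t=0$. For every $t\ge1$ we have $a_t=(\lambda+\alpha)w^t$, $A_t<(1+\alpha/\lambda)w^t$ and $b_t+d_{t-1}=w^{t-1}$. Since $\alpha\delta/\lambda=2\lambda$,
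\[
a_t+\delta A_t<(\alpha+\delta+3\lambda)w^t\le(2-\lambda)w^t=b_t+d_{t-1}+d_t .
\]
So AOS never leaves $p$, whatever $\gamma$ is. It pays at least $w^T-1$, while $\Opt\le B_T=1$. As $T$ is arbitrary, \eqref{eq:exact} shows that the pair is not feasible.

Given $L$, fix this $w$ and a horizon $T$ with $w^T-1>L$. The $T$ tests \eqref{eq:P} hold strictly, so they still hold after a small change in $\alpha$ and $\delta$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose that $0=u_0\le u_1\le\cdots$ is a bounded sequence with
\begin{equation}\label{eq:u}
F_j:=(\alpha+\delta)u_j+\alpha\delta(u_1+\dots+u_j)-2u_{j-1}\ge1\qquad\text{for all }j\ge1 .
\end{equation}
Given $n$, put $y_n:=1/\delta$ and $y_{n-j}:=2(u_j-u_{j-1})/\delta$ for $1\le j<n$, so that $\delta\sum_{i\ge n-j}y_i=1+2u_j$. Then \eqref{eq:lp1} is an equality at $s=n$. At $s=n-j$ its right side exceeds its left side by $2(F_j-1)/\delta\ge0$. The left side of \eqref{eq:lp2} is $1+2/\delta$ at $s=n$, and is at most $1+(2+4/\delta)u_j$ at $s=n-j$. Hence
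\begin{equation}\label{eq:Ubound}
U\le\frac2\delta\max\Big\{1,\ (2+\delta)\sup_ju_j\Big\}.
\end{equation}

If $q>2$, then $u_j:=1/(q-2)$ for $j\ge1$ satisfies \eqref{eq:u}, and we are done.

If $q\le2$, then $\alpha+\delta<2$, and the hypothesis gives
\[
8q-(2+\alpha+\delta)^2=8\alpha\delta-(2-\alpha-\delta)^2>0 .
\]
Thus $\varphi\in(0,\pi/2)$ is well defined. The equations $F_j=1$ are equivalent to $u_1=1/q$ and $qu_{j+1}=(2+\alpha+\delta)u_j-2u_{j-1}$, whose solution is
\[
u_j=\left(\frac2q\right)^{j/2}\frac{\sin j\varphi}{\sqrt{2q}\,\sin\varphi}.
\]
This is nonpositive at $j=\lceil\pi/\varphi\rceil$, so the first index $N$ with $u_{N+1}\le u_N$ satisfies $1\le N<\pi/\varphi$. Redefine $u_j:=u_N$ for $j>N$. This does not decrease $F_{N+1}$, and from then on $F_{j+1}-F_j=\alpha\delta u_N>0$. The new sequence is therefore nondecreasing and satisfies \eqref{eq:u}. Finally, $2+\delta\le\sqrt{8q}\cos\varphi$, so
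\[
(2+\delta)u_N\le2\cot\varphi\left(\frac2q\right)^{\pi/(2\varphi)}\le\frac2\varphi\left(\frac2q\right)^{\pi/(2\varphi)}.
\]
The last expression exceeds $1$, and \eqref{eq:Ubound} gives the claim.
\end{proof}

\end{document}
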